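# Egalitarian-equivalent and strategy-proof lotteries: bounds on welfare and subsidies for homogeneous objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner uses lotteries and money to allocate $m$ identical objects among $n>m$ unit-demand agents, where $n\ge3$. Agents are risk neutral and quasi-linear, with arbitrary non-negative valuations. Kurashita and Sakai (2025) show that, when $m<n-1$, deterministic mechanisms satisfying *egalitarian-equivalence*, *strategy-proofness*, *individual rationality* and *no subsidy* almost never allocate an object. We keep the first three properties, let the reference bundle be a lottery, and bound what any measurable mechanism can achieve. Without a deficit, the best worst-case fraction of first-best welfare is exactly $m/(n-1)$. With a deficit of at most $\sigma$ times first-best welfare, the largest share of the gap between a free lottery and the first best that can be closed at every profile is exactly $\min\{1,(m+n\sigma)/((n-1)(n-m))\}$. We also characterize the efficient mechanisms and identify one that minimizes the deficit among them at every profile.

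## 1 Introduction

This paper concerns the fair allocation of $m$ identical objects among $n$ unit-demand agents when both lotteries and money are available. Public agencies use both instruments to assign permits and housing. A free lottery treats applicants alike but ignores how much they value an object. We ask how much better a fair mechanism can do, and at what cost to the public budget.

A mechanism is *egalitarian-equivalent* (Pazner and Schmeidler, 1978) if at each profile all agents are indifferent between their own bundles and one common reference bundle. It is *strategy-proof* if truthful reporting is a dominant strategy, and *individually rational* if participation never hurts. We call a mechanism with these three properties *admissible*.

Kurashita and Sakai (2025) study deterministic admissible mechanisms that never pay an agent. These can allocate an object only when the $n-m$ lowest valuations coincide. Efficiency is therefore attainable if $m=n-1$, while for $m<n-1$ no positive fraction of first-best welfare can be guaranteed. Their response is to weaken strategy-proofness.

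We keep strategy-proofness. Instead, we allow outcomes and reference bundles to be lotteries, and we allow a deficit of up to $\sigma$ times first-best welfare. Throughout, $n\ge3$, agents are risk neutral and quasi-linear, valuations range over $\mathbb R_+$, and mechanisms are measurable.

Our positive results use the *$\lambda$-mixed lottery mechanisms*. With probability $\lambda$, the objects go to the $m$ highest bidders. Otherwise they are raffled among all but the lowest bidder. Suitable payments make these mechanisms admissible (Proposition 1). The main work is to bound all other admissible mechanisms.

Our first result is an exact trade-off (Theorem 1). The largest share of the welfare gap between the free lottery and the first best that can be closed at every profile is
$$\min\Big\{1,\ \frac{m+n\sigma}{(n-1)(n-m)}\Big\}.$$
With 100 agents and 50 objects, this share is $1/99$ without a deficit. Closing the whole gap takes a worst-case deficit of 49 times first-best welfare.

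Our second result concerns the usual ratio of welfare to first-best welfare (Theorem 2). Without a deficit, the best worst-case ratio is exactly $m/(n-1)$. It is attained without paying any agent, and neither cross-subsidies nor a fixed budget can raise it. For $0<\sigma<n-1-m$ we determine the best ratio within a factor of two, but not exactly.

The obstacle is not confined to extreme profiles. Theorem 3 gives a similar bound in expectation, for independent and identically distributed valuations from a generalized arcsine law whose support the planner does not know. Finally, Theorem 4 characterizes the efficient admissible mechanisms. Among them, the $1$-mixed lottery mechanism has the smallest deficit at every profile.

Section 2 discusses earlier work, Section 3 presents the model, and Section 4 defines the mechanisms. Section 5 states the bounds, Section 6 treats efficiency, and Section 7 concludes. The Appendix contains the proofs.

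## 2 Related literature

### 2.1 Egalitarian-equivalence and strategy-proofness

The closest papers are Kurashita and Sakai (2025) and Shinozaki (2022), who obtains a similar negative result for heterogeneous objects. Both allow income effects, consider deterministic mechanisms, and restrict subsidies agent by agent.

With quasi-linear preferences, Ohseto (2004) characterizes the efficient, strategy-proof and egalitarian-equivalent mechanisms for identical objects. He also shows that the last two properties rule out budget balance. Yengin (2012) characterizes egalitarian-equivalent Groves mechanisms for heterogeneous objects, including those with a bounded deficit. Chun, Mitra and Mutuswami (2014) treat queueing.

These papers use deterministic reference bundles. Ours form a larger set, so our upper bounds hold under a weaker fairness requirement. The bounds also cover inefficient mechanisms with arbitrary payments.

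### 2.2 Lotteries and subsidies

The ingredients of our mechanisms are known. Hartline and Roughgarden (2008) study lotteries among the agents who accept a price. Long, Mishra and Sharma (2017) study allocation probabilities that depend only on ranks. Our payments are Groves (1973) payments over a fixed range of lotteries, as in Dobzinski and Dughmi (2009). Goko et al. (2021) bound the subsidy needed for truthfulness, efficiency and envy-freeness. We ask the corresponding question for egalitarian-equivalence, at every level of efficiency.

The proof of Theorem 4 borrows two ideas from approximation theory: the Hermite–Genocchi formula for divided differences (see de Boor, 2005) and knot insertion (Boehm, 1980). We prove the versions we need.

## 3 Model

Let $N=\{1,\dots,n\}$ with $n\ge3$, let $1\le m<n$, and put
$$p=\frac m{n-1}.$$
A **bundle** $(x_i,t_i)\in[0,1]\times\mathbb R$ consists of a probability of receiving an object and an expected payment. An agent with **valuation** $v_i\in\mathbb R_+$ derives utility $v_ix_i-t_i$ from it. A vector $x\in[0,1]^n$ is feasible if $\sum_ix_i\le m$. These are exactly the marginals of lotteries over deterministic allocations. We write $V^k$ for the $k$-th highest entry of a profile $v\in\mathbb R_+^n$.

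A **mechanism** $f=(x,t)$ is a Borel map from profiles to feasible lists of bundles. Let $u_i(v)=v_ix_i(v)-t_i(v)$. We use the following properties.

**Egalitarian-equivalence.** For each $v$, there is a reference bundle $(x_0,t_0)\in[0,1]\times\mathbb R$ such that $u_i(v)=v_ix_0-t_0$ for each $i$.

**Strategy-proofness.** For each $v$, $i$ and $v_i'$, we have $u_i(v)\ge v_ix_i(v_i',v_{-i})-t_i(v_i',v_{-i})$.

**Individual rationality.** For each $v$ and $i$, we have $u_i(v)\ge0$.

A mechanism is **admissible** if it has all three properties. Its welfare, first-best welfare, the welfare of the free lottery, and its deficit are, respectively,
$$W^f(v)=\sum_iv_ix_i(v),\quad W^*(v)=\sum_{k\le m}V^k,\quad W^{\rm lot}(v)=\frac mn\sum_iv_i,\quad D^f(v)=-\sum_it_i(v).$$
Note that $D^f=\sum_iu_i-W^f$. A mechanism is **efficient** if $W^f=W^*$. It satisfies **no subsidy** if all payments are non-negative. For $\sigma\ge0$, we weaken no subsidy as follows.

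**$\sigma$-bounded deficit.** There is a constant $C$ such that $D^f(v)\le\sigma W^*(v)+C$ for each $v$.

The case $\sigma=0$ permits cross-subsidies and any fixed budget. All mechanisms that attain our bounds have $C=0$.

**Definition 1.** Let $\alpha,\gamma\in[0,1]$. A mechanism secures **welfare ratio** $\alpha$ if $W^f\ge\alpha W^*$ at every profile. It secures **gain share** $\gamma$ if $W^f-W^{\rm lot}\ge\gamma(W^*-W^{\rm lot})$ at every profile.

The free lottery is admissible and uses neither reports nor money. The gain share measures what is gained by asking agents for their valuations.

## 4 The $\lambda$-mixed lottery mechanism

Rank the agents by valuation, breaking ties by index. Let $x^1(v)$ give an object to each of the first $m$ agents. Let $x^0(v)$ give probability $p$ to each agent except the last, who gets zero.

**Definition 2.** For $\lambda\in[0,1]$, the **$\lambda$-mixed lottery mechanism** $f^\lambda$ is given by
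$$x(v)=\lambda x^1(v)+(1-\lambda)x^0(v),\qquad t_i(v)=\sum_{j\ne i}\big(p-x_j(v)\big)v_j .$$

The mechanism $f^0$ can be run by excluding the lowest bidder, drawing $m$ of the others uniformly, and charging each winner $V^n$. When $m=n-1$, every $f^\lambda$ is the Vickrey mechanism.

**Example 1.** Let $n=4$, $m=2$ and $v=(12,9,6,3)$. The strategy-proof mechanisms of Kurashita and Sakai allocate nothing at this profile. Under $f^0$, utilities are $(6,4,2,0)$, the reference bundle is $(2/3,2)$, and welfare is $18$. Under $f^1$, payments are $(3,2,-5,-3)$, the reference bundle is $(2/3,-1)$, and welfare is $21$.

**Proposition 1.** *Let $f=f^\lambda$ and $\sigma=\lambda(n-1-m)$. Then $f$ is admissible, and*

1. *$D^f(v)=(n-1)W^f(v)-m\sum_iv_i\le\sigma W^*(v)$ for each $v$;*
2. *$f$ secures welfare ratio $\frac{m+\sigma}{n-1}$ and gain share $\frac{m+n\sigma}{(n-1)(n-m)}$.*

*Moreover, $f^0$ satisfies no subsidy.*

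## 5 Results

### 5.1 The trade-off between subsidies and welfare

The mixed lottery mechanisms secure the largest possible gain share for every budget.

**Theorem 1.** *Let $\sigma\ge0$ and $\gamma\in[0,1]$. Some admissible mechanism with $\sigma$-bounded deficit secures gain share $\gamma$ if and only if*
$$\gamma\le\frac{m+n\sigma}{(n-1)(n-m)}.$$

Setting $\gamma=1$ quantifies the distinction between $m=n-1$ and $m<n-1$ in Kurashita and Sakai (2025).

**Corollary 1.** *An efficient admissible mechanism with $\sigma$-bounded deficit exists if and only if $\sigma\ge n-1-m$.*

The idea of the proof is as follows. Egalitarian-equivalence places the points $(v_i,u_i)$ on a line with slope $x_0$. Suppose for a moment that $x_0$ is constant. If every valuation rises by a small $h$, strategy-proofness implies that each utility changes by about $h(\sum_ix_i-(n-1)x_0)$. Individual rationality then forces $x_0\le p$. Now raise the valuation of a single agent who wins with probability above $p$. The line shifts up, so every other agent must be paid more.

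In general $x_0$ varies with the profile and need not be continuous. We handle this by averaging over valuation distributions for which the effects of that variation cancel exactly (Lemma 2).

### 5.2 The welfare ratio

Let $\alpha^*(\sigma)$ be the supremum of the welfare ratios secured by admissible mechanisms with $\sigma$-bounded deficit.

**Theorem 2.** *We have $\alpha^*(0)=m/(n-1)$, and $f^0$ attains this ratio. For each $\sigma\ge0$,*
$$\min\Big\{1,\frac{m+\sigma}{n-1}\Big\}\ \le\ \alpha^*(\sigma)\ \le\ \frac{m+\sigma+\min\{m+\sigma,\ 2m+m\ln(1+\sigma/m)\}}{n-1}.$$

Thus the mixed lottery mechanisms are always within a factor of two of the best ratio. The factor tends to one as $\sigma/m\to\infty$.

**Remark 1.** The mechanism $f^0$ also works for expected-utility agents with income effects, where a valuation is the willingness to pay at $(0,0)$. Agent $i$ effectively chooses between $(0,0)$ and a chance $p$ of buying at price $\min_{j\ne i}v_j$, and truthful reporting selects her preferred option. The excluded agent is indifferent between $(0,0)$ and a chance $p$ of buying at $V^n$, so that lottery is a reference bundle. With welfare measured by valuations, $m/(n-1)$ is therefore also the best ratio without a deficit on any such domain that contains ours.

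### 5.3 Independent and identically distributed valuations

For $a\in(0,1)$, the **generalized arcsine law** $\mathrm{Beta}(a,1-a)$ has density proportional to $b^{a-1}(1-b)^{-a}$ on $(0,1)$. Its mean is $a$. Draw $B_1,\dots,B_n$ independently from this law. For $0\le z<y$, let $\mathbb E_{z,y}$ denote expectation when $v_i=z+(y-z)B_i$. Define the normalized expected gain and the expected deficit by
$$\Gamma^f(z,y)=\frac{\mathbb E_{z,y}[W^f-W^{\rm lot}]}{y-z},\qquad \Delta^f=\mathbb E_{0,1}D^f .$$

**Theorem 3.** *Let $1/n\le a\le1-1/n$. Every admissible mechanism $f$ satisfies*
$$\inf_{0\le z<y\le1}\Gamma^f(z,y)\le\frac{\Delta^f+2m}{n}.$$
*For $f=f^\lambda$, we have $\Gamma^f(z,y)=(\Delta^f+am)/(n-1)$ on every interval, which is within $2m/n$ of this bound.*

This result uses only valuations in $[0,1]$. For example, let $a=1/2$ and $m=n/2$. The normalized gain of the Vickrey mechanism is asymptotic to $n/(2\pi)$ on every interval. An admissible mechanism without a deficit cannot guarantee more than $1$ across intervals.

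### 5.4 Independence

If any one of the three properties is dropped, efficiency is compatible with no subsidy.

**Example 2** (Dropping egalitarian-equivalence). Use the Vickrey mechanism.

**Example 3** (Dropping strategy-proofness). Use $x^1$ and charge each winner her bid. The reference bundle is $(0,0)$.

**Example 4** (Dropping individual rationality). Use $x^1$ with the Groves payments $t_i=\sum_{j\ne i}(1-x^1_j)v_j$. The reference bundle is $(1,\sum_jv_j-W^*)$.

### 5.5 Relationship with other fairness properties

Under $f^0$, no agent prefers another agent's bundle. Adding envy-freeness therefore leaves $\alpha^*(0)$ unchanged. Under every $f^\lambda$, exchanging two valuations exchanges the two utilities. Adding anonymity in welfare therefore leaves Theorems 1 and 2 unchanged. The mechanism $f^1$ need not be envy-free: in Example 1, agent 4 envies agent 3.

## 6 Achieving efficiency

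Corollary 1 concerns the worst case. For efficient mechanisms we can find the least deficit at each profile. Let
$$Z_i(v)=\sum_{j\ne i}\omega_jv_j,$$
where the random weights $(\omega_j)_{j\ne i}$ are uniformly distributed on the unit simplex.

**Theorem 4.** *An efficient mechanism is egalitarian-equivalent and strategy-proof if and only if there is a non-decreasing, $(n-1)$-Lipschitz function $H:\mathbb R_+\to\mathbb R$ such that*
$$u_i(v)=W^*(v)-\mathbb E\,H(Z_i(v))\qquad\text{for each $v$ and $i$.}$$
*Such a mechanism is individually rational if and only if $H(r)\le mr$ for each $r$.*

Constant functions $H$, and those with constant slope $n-1$, give deterministic reference bundles, the case studied by Ohseto (2004). The mechanism $f^1$ corresponds to $H(r)=mr$, the largest function allowed by individual rationality. This gives the following.

**Corollary 2.** *Every efficient admissible mechanism satisfies*
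$$D^f(v)\ge(n-1)W^*(v)-m\sum_iv_i$$
*at every profile, and $f^1$ attains equality at every profile.*

## 7 Conclusion

Lotteries raise the welfare guarantee of admissible mechanisms without subsidies from zero to $m/(n-1)$ when $m<n-1$, and no fixed budget raises it further. When the deficit may grow with first-best welfare, the best gain share rises linearly and reaches one at $\sigma=n-1-m$. The exact value of $\alpha^*(\sigma)$ for $0<\sigma<n-1-m$ remains open.

## Appendix: Proofs

### A Preliminary lemmas

Let $f$ be egalitarian-equivalent and strategy-proof. If the valuations are not all equal, the reference bundle is unique, and $x_0(v)=(u_i-u_j)/(v_i-v_j)$ whenever $v_i\neq v_j$. If they are all equal, choose the reference bundle with $x_0(v)=0$. Then $x_0$ and $t_0$ are Borel. Put
$$\ell_v(r)=x_0(v)r-t_0(v),$$
so that $u_i(v)=\ell_v(v_i)$.

**Lemma 1.** *We have $u_i(v)=u_i(0,v_{-i})+\int_0^{v_i}x_i(r,v_{-i})\,dr$, and $t_0$ is bounded on bounded sets.*

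*Proof.* By strategy-proofness, $u_i(\cdot,v_{-i})$ is convex with subgradient $x_i\in[0,1]$. This gives the usual envelope formula (Myerson, 1981). Next,
$$\ell_v(0)-\ell_{(0,v_{-i})}(0)=u_i(v)-u_i(0,v_{-i})-x_0(v)v_i\in[-v_i,v_i].$$
Setting the coordinates to zero one at a time yields $|t_0(v)-t_0(0)|\le\sum_iv_i$. ∎

Fix $a_1,\dots,a_n\in(0,1)$ and put $k=\sum_ia_i$. Let $B_i\sim\mathrm{Beta}(a_i,1-a_i)$ be independent. For $0\le z<y$, the valuation $v_i=z+(y-z)B_i$ has density
$$c_i(r-z)^{a_i-1}(y-r)^{-a_i},\qquad z<r<y .$$
The proof relies on the fact that $c_i$ does not depend on $z$ or $y$. Define the following functions of $(z,y)$:
$$U=\mathbb E\,\ell_v(y),\quad L=\mathbb E\,\ell_v(z),\quad Q=\mathbb E\,x_0=\frac{U-L}{y-z},\quad G=\mathbb E\sum_iB_ix_i,\quad X=\mathbb E\sum_ix_i .$$
Since $X\le m$,
$$(y-z)G=\mathbb EW^f-zX\ge\mathbb EW^f-mz. \tag{1}$$
We also have
$$W^*(v)=mz+(y-z)W^*(B),\qquad W^{\rm lot}(v)=mz+(y-z)W^{\rm lot}(B). \tag{2}$$

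**Lemma 2.** *The functions $U,L,Q,G,X$ are continuous on $\{0\le z<y\}$, and*
$$\partial_yU=G-(k-1)Q,\qquad \partial_zL=X-G-(n-k-1)Q .$$

*Proof.* Temporarily give each agent her own interval $[z_i,y_i]$. When the endpoints converge to those of non-degenerate intervals, the joint densities converge almost everywhere. By Scheffé's lemma they converge in $L^1$. Hence the expectation of any locally bounded Borel function of $v$ is continuous in the endpoints. The same holds for $\mathbb E[B_ix_i]$, because $B_i=(v_i-z_i)/(y_i-z_i)$. Together with Lemma 1, this proves continuity.

**Step 1: one agent.** Fix $i$ and $v_{-i}$, and let $\mathbb E^i_{z,y}$ integrate over $v_i$ only. We have
$$\ell_v(y)=u_i+x_0(y-v_i),\qquad \ell_v(z)=u_i-x_0(v_i-z).$$
Since $(y-r)^{1-a_i}=(1-a_i)\int_r^y(\eta-r)^{-a_i}d\eta$, Tonelli's theorem gives
$$\mathbb E^i_{z,y}[x_0(y-v_i)]=c_i\int_z^yx_0(r,v_{-i})(r-z)^{a_i-1}(y-r)^{1-a_i}dr=(1-a_i)\int_z^y\mathbb E^i_{z,\eta}[x_0]\,d\eta .$$
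In the same way,
$$\mathbb E^i_{z,y}[x_0(v_i-z)]=a_i\int_z^y\mathbb E^i_{\zeta,y}[x_0]\,d\zeta .$$
Apply the envelope formula to $u_i(z+(y-z)B_i,v_{-i})$. For $y'>y$ and $z<z'<y$, we obtain
$$\mathbb E^i_{z,y'}\ell_v(y')-\mathbb E^i_{z,y}\ell_v(y)=\int_y^{y'}\mathbb E^i_{z,\eta}\big[B_ix_i+(1-a_i)x_0\big]d\eta, \tag{3}$$
$$\mathbb E^i_{z',y}\ell_v(z')-\mathbb E^i_{z,y}\ell_v(z)=\int_z^{z'}\mathbb E^i_{\zeta,y}\big[(1-B_i)x_i+a_ix_0\big]d\zeta. \tag{4}$$

**Step 2: all agents.** Let $\mathbb E^{(i)}$ denote expectation when agents $1,\dots,i$ have upper endpoint $y'$ and the others have upper endpoint $y$. Since $\ell_v(y')-\ell_v(y)=(y'-y)x_0$,
$$U(z,y')-U(z,y)=\sum_{i=1}^n\Big(\mathbb E^{(i)}\ell_v(y')-\mathbb E^{(i-1)}\ell_v(y)\Big)-(y'-y)\sum_{i=1}^{n-1}\mathbb E^{(i)}x_0 .$$
The $i$-th term of the first sum is (3) integrated over $v_{-i}$. Divide by $y'-y$ and let $y$ and $y'$ tend to a common value. By continuity in the endpoints,
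$$\partial_yU=G+(n-k)Q-(n-1)Q .$$
Moving the lower endpoints one at a time and using (4) gives, in the same way,
$$\partial_zL=X-G+kQ-(n-1)Q .\qquad∎$$

**Lemma 3.** *Let $f$ be admissible and $1\le k\le n-1$. If $G\ge g$ on $T=\{0\le z<y\le\bar y\}$, then $L\ge(g-kp)(y-z)$ on $T$.*

*Proof.* Take $g'<g$ and put
$$\hat U=U-(g'-(k-1)p)(y-z),\qquad \hat L=L-(g'-kp)(y-z).$$
Then $\hat U-\hat L=(Q-p)(y-z)$. By Lemma 2 and $X\le m=(n-1)p$,
$$\partial_y\hat U>-(k-1)(Q-p),\qquad \partial_z\hat L<-(n-k-1)(Q-p).$$
Individual rationality and $x_0\in[0,1]$ give $U\ge0$ and $L\ge-(y-z)$. Hence $M=\min\{\hat U,\hat L\}$ is at least $-K(y-z)$ for some constant $K$.

Suppose that $M$ is negative somewhere on $T$. By this bound and continuity, $M$ attains its minimum at some $(z,y)\in T$.

- If $Q\le p$ there, then $M=\hat U$ and $\partial_y\hat U>0$. Slightly lowering $y$ lowers $M$.
- If $Q\ge p$ there, then $M=\hat L$ and $\partial_z\hat L<0$. Slightly raising $z$ lowers $M$.

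Both cases contradict minimality. Thus $\hat L\ge0$, and we let $g'\uparrow g$. ∎

For $\varepsilon\in(0,1)$, the **$\varepsilon$-parameters** are $a_1=1-\varepsilon$ and $a_j=\varepsilon/(n-1)$ for $j\ne1$. For these parameters,
$$k=1,\qquad \partial_yU=G\in[0,1],\qquad 1-\varepsilon\le\mathbb EW^*(B)\le1,\qquad \mathbb EW^{\rm lot}(B)=\frac mn. \tag{5}$$

**Lemma 4.** *Let $f$ be admissible with $\sigma$-bounded deficit. Under the $\varepsilon$-parameters,*
$$\liminf_{y\to\infty}\frac{L(0,y)}y\le\frac{\sigma+\varepsilon}{n-1}.$$

*Proof.* Let $z=0$. Since $\ell_v$ has slope in $[0,1]$,
$$\sum_iu_i\ge(n-1)\ell_v(0)+\ell_v(y)-(y-v_1).$$
The left side is at most $W^f+\sigma W^*+C$. Taking expectations and using $\mathbb EW^f=yG$ and (5),
$$(n-1)\frac Ly\le\sigma+\varepsilon+\frac Cy+\Big(\partial_yU-\frac Uy\Big).$$
The last bracket equals $y\,\partial_y(U/y)$. If it exceeded a positive constant for all large $y$, then $U/y$ would tend to infinity, contrary to $\partial_yU\le1$. Its lower limit is therefore at most zero. ∎

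### B Proof of Proposition 1

Under $f=f^\lambda$, each vector $x(v)$ is a permutation of one fixed vector, ordered in the same way as $v$. Thus $x(v)$ maximizes $\sum_jv_jx_j$ over the range of $x$. An agent $i$ who reports $v_i'$ obtains
$$\sum_jv_jx_j(v_i',v_{-i})-p\sum_{j\ne i}v_j,$$
so truthful reporting is optimal. Her utility is then
$$u_i=W^f-p\sum_{j\ne i}v_j=pv_i-\Big(p\sum_jv_j-W^f\Big). \tag{6}$$
This proves egalitarian-equivalence, with $x_0=p$.

Write $W^0=p(\sum_jv_j-V^n)$, so that $W^f=\lambda W^*+(1-\lambda)W^0$. The mean of the $m$ highest valuations is at least the mean of the $n-1$ highest. Hence $W^*\ge W^0\ge p\sum_{j\ne i}v_j$, which proves individual rationality.

Summing (6) gives the formula for $D^f$. Therefore
$$D^f=\lambda\Big((n-1)W^*-m\sum_jv_j\Big)-(1-\lambda)mV^n\le\lambda(n-1-m)W^* .$$

Since $W^0\ge pW^*$, the mechanism secures welfare ratio $\lambda+(1-\lambda)p=(m+\sigma)/(n-1)$. Let $\bar v$ be the mean valuation. Then
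$$W^0-W^{\rm lot}=p(\bar v-V^n),\qquad W^*-W^{\rm lot}\le(n-m)(\bar v-V^n).$$
So the mechanism secures gain share
$$\lambda+(1-\lambda)\frac p{n-m}=\frac{m+n\sigma}{(n-1)(n-m)} .$$
Finally, under $f^0$ the excluded agent pays $0$ and every other agent pays $pV^n$ in expectation. ∎

### C Proof of Theorem 1

**If.** Apply Proposition 1 with $\lambda=1$ if $\sigma\ge n-1-m$, and with $\lambda=\sigma/(n-1-m)$ otherwise.

**Only if.** Use the $\varepsilon$-parameters. By (1), (2) and (5), for all $z<y$,
$$G\ge g:=\gamma(1-\varepsilon)+(1-\gamma)\frac mn .$$
Lemma 3 gives $L(0,y)\ge(g-p)y$ for every $y>0$. Lemma 4 then gives $g-p\le(\sigma+\varepsilon)/(n-1)$. Letting $\varepsilon\to0$,
$$\gamma+(1-\gamma)\frac mn\le\frac{m+\sigma}{n-1},$$
which rearranges to the stated bound. ∎

### D Proof of Theorem 2

The lower bounds follow from Proposition 1. For the upper bounds, let an admissible $f$ with $\sigma$-bounded deficit secure a ratio $\alpha>p$. Put $A=\alpha/p>1$, and define
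$$\Psi(A,\theta)=\int_0^1\Big(A-\frac\theta\tau\Big)^+d\tau\qquad(\theta\ge0).$$
This function is continuous, and it is convex and non-increasing in $\theta$. It satisfies $\Psi(A,0)=A$, and it vanishes for $\theta\ge A$.

**Step 1.** We show that
$$\frac\sigma m\ge F(A):=\int_0^\infty\big(\Psi(A,\theta)-1\big)^+e^{-\theta}d\theta. \tag{7}$$

Use the $\varepsilon$-parameters, and put $A_\varepsilon=(1-\varepsilon)A$ and $\theta=(n-2)z/(y-z)$. Since $\alpha\ge1/(n-1)$, we have $(1-\alpha)m\le(n-2)p$. By (1), (2) and (5),
$$G\ge\Big(\alpha(1-\varepsilon)-\frac{(1-\alpha)mz}{y-z}\Big)^+\ge p(A_\varepsilon-\theta)^+\ge p\,\Psi(A_\varepsilon,\theta).$$
Because $U\ge0$ and $\partial_yU=G$, we have $U(z,y)\ge\int_z^yG(z,\eta)\,d\eta$. The substitution $\eta=z+\tau(y-z)$, together with the bound $G\ge p(A_\varepsilon-\theta)^+$, gives
$$\frac U{y-z}\ge p\,\Psi(A_\varepsilon,\theta).$$
By Lemma 2 with $k=1$,
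$$\partial_z\big[(y-z)^{n-2}L\big]=(y-z)^{n-2}\Big(X-G-\frac{(n-2)U}{y-z}\Big)\le m(y-z)^{n-2}\big(1-\Psi(A_\varepsilon,\theta)\big).$$
Individual rationality gives $L\ge\mathbb E[u_2-(v_2-z)]\ge-\varepsilon y$. Integrate over $0\le z\le cy$, where $0<c<1$, and divide by $y^{n-1}$:
$$\frac{L(0,y)}y\ge-\varepsilon+m\int_0^c\Big[\Psi\Big(A_\varepsilon,\frac{(n-2)\zeta}{1-\zeta}\Big)-1\Big](1-\zeta)^{n-2}d\zeta .$$
Apply Lemma 4, let $\varepsilon\to0$, and choose $c$ where the bracket changes sign. This gives
$$\frac\sigma m\ge\mathbb E\Big[\Big(\Psi\Big(A,\frac{(n-2)\zeta}{1-\zeta}\Big)-1\Big)^+\Big],\qquad \zeta\sim\mathrm{Beta}(1,n-1).$$
The ratio $\zeta/(1-\zeta)$ has the law of $\xi/Y$, where $\xi$ is standard exponential and $Y$ is an independent standard gamma variable of shape $n-1$. Since $\mathbb E[(n-2)/Y]=1$, Jensen's inequality conditional on $\xi$ yields (7).

**Step 2.** Since $\Psi(A,0)=A>1$, we have $F(A)>0$. Thus $\sigma>0$, which proves $\alpha^*(0)=p$.

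**Step 3.** We show that $A\le2(1+\sigma/m)$. We may assume $A\ge2$. For $0<\theta\le1$,
$$\Psi(A,\theta)\ge\int_{\theta/e}^1\Big(A-\frac\theta\tau\Big)d\tau=A\Big(1-\frac\theta e\Big)-\theta-\theta\ln\frac1\theta .$$
The inequality $e^{-\theta}\le1-\theta+\theta^2/2$ gives
$$\int_0^1\theta\ln(1/\theta)\,e^{-\theta}d\theta\le\frac14-\frac19+\frac1{32}.$$
Restricting the integral in (7) to $[0,1]$, we obtain
$$F(A)\ge\Big(1-\frac2e+\frac2{e^2}\Big)A-\Big(2-\frac3e+\frac14-\frac19+\frac1{32}\Big)\ge0.534A-1.067\ge\frac A2-1 .$$
With (7), this proves the claim.

**Step 4.** By Jensen's inequality, $F(A)\ge\Psi(A,1)-1=A-2-\ln A$. Combining this with (7) and Step 3,
$$A\le2+\frac\sigma m+\ln A\le3+\frac\sigma m+\ln\Big(1+\frac\sigma m\Big).$$
Multiplying the bounds of Steps 3 and 4 by $p$ completes the proof. ∎

### E Proof of Theorem 3

Let $\Gamma$ be the infimum, which we may assume is finite. Set $a_i=a$ for each $i$, so that $k=na\in[1,n-1]$. By (1) and (2), $G\ge\Gamma+ma$ on $\{0\le z<y\le1\}$. Lemma 3 gives
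$$L(0,1)\ge\Gamma+ma-nap=\Gamma-\frac{ma}{n-1}\ge\Gamma-\frac mn .$$
Since $u_i\ge\ell_v(0)$, and $W^f\le m$ on $[0,1]^n$,
$$nL(0,1)\le\mathbb E_{0,1}\sum_iu_i\le\Delta^f+m .$$
These two inequalities prove the bound.

Now let $f=f^\lambda$. The allocation depends only on ranks and its entries sum to $m$, so $\Gamma^f$ does not depend on $(z,y)$. By Proposition 1,
$$\Delta^f=(n-1)(\Gamma^f+ma)-mna=(n-1)\Gamma^f-ma .$$
Since $\Gamma^f\ge0$, it follows that $(\Delta^f+2m)/n\le\Gamma^f+2m/n$. ∎

### F Proof of Theorem 4

We first prove a lemma.

**Lemma 5.** *Let $d_1,\dots,d_n:\mathbb R^n_+\to\mathbb R$, where $d_i$ does not depend on $v_i$. Suppose that for each $v$ the points $(v_i,d_i(v))$ lie on a non-vertical line. Suppose also that $d_i(v)\ge-K(V^1-V^n)$ for some constant $K$ and all $i$ and $v$. Then $d_i\ge0$ for each $i$.*

*Proof.* Start from any pair $(i,v)$. Let $J$ be the smallest interval containing the entries of $v_{-i}$. Replace $v_i$ by the midpoint of $J$, which leaves $d_i$ unchanged. At the new profile, $d_i\ge-K|J|$. Moreover, $d_i$ is the average of $d_j$ and $d_{j'}$ for two other agents $j,j'$ located at the endpoints of $J$. Pass to whichever of these agents has the smaller value, and repeat.

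The values of $d$ along this sequence do not increase, and the intervals are nested. It suffices to show that their lengths tend to zero.

Suppose not. Then their intersection has a non-empty interior $I$, and from some step on every midpoint lies in $I$. Each later step changes the list $v_{-i}$ by removing an endpoint, which is outside $I$, and inserting a point of $I$. This can happen at most $n-1$ times, a contradiction. ∎

**If.** Put $h_i^H(v)=\mathbb EH(Z_i(v))$, which does not depend on $v_i$. The payments are $t_i=h_i^H-\sum_{j\ne i}v_jx_j$. These are Groves payments, so the mechanism is strategy-proof.

Write $H'=(n-1)\varphi$ almost everywhere, with $\varphi$ Borel and $[0,1]$-valued. Let $Z=\sum_j\omega_jv_j$, where $\omega$ is uniform on the simplex with $n$ coordinates. Put $x_0=\mathbb E\varphi(Z)\in[0,1]$.

Fix $i\ne j$, and put $S=\omega_i+\omega_j$ and $R=\sum_{l\ne i,j}\omega_lv_l$. The ratio $\omega_j/S$ is uniform on $[0,1]$ and independent of the vector $(S,(\omega_l)_{l\ne i,j})$. That vector has density $(n-1)S$ relative to the uniform law on the simplex with $n-1$ coordinates. Writing $\mathbb E'$ for expectation under the latter law,
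$$\begin{aligned}(v_j-v_i)x_0&=\mathbb E'\int_0^1(n-1)S(v_j-v_i)\,\varphi\big(R+Sv_i+\tau S(v_j-v_i)\big)d\tau\\&=\mathbb E'\big[H(R+Sv_j)-H(R+Sv_i)\big]=h_i^H-h_j^H .\end{aligned}$$
Hence $h_i^H+x_0v_i$ is the same for all agents, and so is $u_i-x_0v_i$. This is egalitarian-equivalence.

**Only if.** Let $r_0$ be the $m$-th highest entry of $v_{-i}$. Efficiency forces $x_i=1$ when $v_i>r_0$, and $x_i=0$ when $v_i<r_0$. These values are also the derivative of $W^*$ in $v_i$. By Lemma 1, $h_i:=W^*-u_i$ does not depend on $v_i$. By egalitarian-equivalence,
$$h_j(v)-h_i(v)=x_0(v)(v_i-v_j). \tag{8}$$

Define $H(r)=h_1(r,\dots,r)$. Given $v$ and $r$, let $v^j=(v_1,\dots,v_j,r,\dots,r)$. Alternating between $h_j(v^{j-1})=h_j(v^j)$ and (8), we obtain
$$h_n(v)=H(r)+\sum_{j=1}^{n-1}x_0(v^j)(v_j-r). \tag{9}$$
Taking $v=(r',\dots,r')$ with $r'>r$ shows that $H$ is non-decreasing and $(n-1)$-Lipschitz.

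Taking $r=V^n$ in (9) and using (8) gives $|h_i(v)-H(V^n)|\le n(V^1-V^n)$. The Lipschitz bound gives the same estimate for $h_i^H$. At each profile, the points $(v_i,h_i)$ lie on a non-vertical line by (8), and the points $(v_i,h_i^H)$ do so by the calculation above. Lemma 5 therefore applies to both $h_i-h_i^H$ and $h_i^H-h_i$. Hence $h_i=h_i^H$.

**Individual rationality.** At $(r,\dots,r)$ each utility is $mr-H(r)$, so $H(r)\le mr$ is necessary. Conversely, if this inequality holds for each $r$, then
$$h_i^H\le m\,\mathbb EZ_i=p\sum_{j\ne i}v_j\le W^* .\qquad∎$$
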